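# A converse to the quantitative martingale central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2<p\le 3$. We prove that every law on the real line with mean $0$, variance $1$ and finite $p$th moment is the law of a sum of $n$ martingale differences with conditional variances $1/n$ and Lyapunov ratio at most $C_p(\zeta_p+n^{1-p/2})$. Here $\zeta_p$ is its Zolotarev distance to the standard normal law, and no smaller order is possible. For $p=3$ we also optimise Röllin's Wasserstein bound over all martingales with a given terminal law. If the sum of the Wasserstein and Zolotarev distances is at most $1$, the optimum agrees with this sum up to a logarithmic factor, which cannot be removed.

## 1. Introduction

Consider a real-valued martingale $S_k=X_1+\dots+X_k$, $0\le k\le n$, with $S_0=0$ and filtration $(\mathcal F_k)$, and write

$$\sigma_k^2=E(X_k^2\mid\mathcal F_{k-1}),\qquad \rho_k^2=\sum_{i=k}^n\sigma_i^2,\qquad L_p=\sum_{k=1}^nE|X_k|^p .$$

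We work under the standard normalisation

$$\sigma_1^2+\dots+\sigma_n^2=1\quad\text{almost surely},\tag{1.1}$$

so that $L_p$ is the Lyapunov ratio. The standard normal law is denoted by $\gamma$, its density by $\varphi$, and $Z\sim\gamma$.

Bounds on the Kolmogorov distance between $\mathcal L(S_n)$ and $\gamma$ were given by Heyde and Brown (1970), Bolthausen (1982) and Haeusler (1988). For the Wasserstein distance $d_W$, Röllin (2018) showed that (1.1) implies, with $0/0=0$,

$$d_W(\mathcal L(S_n),\gamma)\le 3\sum_{k=1}^nE\frac{|X_k|^3}{\rho_k^2+a^2}+2a\qquad\text{for all } a\ge0 .\tag{1.2}$$

Extensions are due to Fan and Ma (2020), Dedecker, Merlevède and Rio (2022), Guo (2024) and Fang, Koike and Su (2026), among others. Röllin had set out to find a proof by Stein's method alone, but needed Lindeberg's telescoping sum as well.

Optimality of such bounds has been studied in the worst case, by building a special martingale for each bound; see Bolthausen (1982), Haeusler (1988), Mourrat (2013) and Guo (2024). This leaves a more basic question open. Which laws are terminal laws of martingales with small Lyapunov ratio, and how does the martingale method compare with Stein's?

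We answer the first part, up to constants, for every law $\mu$ on the real line with mean $0$, variance $1$ and finite $p$th moment, $2<p\le3$. Theorem 2.1 states that, for every $n$,

$$\inf\bigl\{L_p:\ S_n\sim\mu,\ \sigma_1^2=\dots=\sigma_n^2=1/n\bigr\}\ \asymp\ \zeta_p(\mu-\gamma)+n^{1-p/2},$$

where $\zeta_p$ is the metric of Zolotarev (1976) and the constants depend only on $p$. The lower bound is Lindeberg's inequality; the upper bound is the new part. Thus every normal approximation in $\zeta_p$, whatever its origin, is an instance of the martingale central limit theorem with the same rate. Theorem 2.4 is the corresponding converse to (1.2), with a logarithmic loss that is shown to be necessary.

As for the second part, every zero-bias coupling with small error yields a martingale with a comparable Lyapunov ratio (Corollary 2.5). In the other direction, Stein's method cannot yield (1.2) if it uses only supremum norms of the Stein solution and its derivatives (Proposition 2.6).

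The closest earlier result we know is that of Bołbotowski and Bouchitté (2024), who represent $\zeta_2$ exactly, in any dimension, by pairs of martingale transports. Their martingales have no constraint like (1.1), and we do not use their method. Our results are one-dimensional and the constants are not explicit.

Our martingale follows a simple random walk up to a stopping time and then jumps once. A first version has nearly the right law. Its error is cut into pieces with three vanishing moments, in the manner of Whitney decompositions and of the atoms of Frazier and Jawerth (1985). Each piece is then added to the final jump, at the price of occasionally stopping earlier.

## 2. Main results

Fix $2<p\le3$. Let $\mathcal P_p$ be the set of laws with mean $0$, variance $1$ and finite $p$th absolute moment. Let $\mathcal H_p$ be the set of $C^2$ functions with $|h''(x)-h''(y)|\le|x-y|^{p-2}$. Call a signed measure $\eta$ *balanced* if it has a finite $p$th moment and annihilates all polynomials of degree at most $2$ ("quadratics"). For such $\eta$, put $\zeta_p(\eta)=\sup_{h\in\mathcal H_p}\int h\,d\eta$. By Taylor's formula,

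$$\zeta_p(\eta)\le\tfrac12\int|w-y|^p\,|\eta|(dw)\qquad\text{for every }y.\tag{2.1}$$

Put $h_s(w)=Eh(w+\sqrt sZ)$. Under (1.1), $\rho_{k+1}^2$ is $\mathcal F_{k-1}$-measurable, so with $Z$ independent of $\mathcal F_n$,

$$Eh(S_n)-Eh(Z)=\sum_{k=1}^nE\bigl\{h_{\rho_{k+1}^2}(S_{k-1}+X_k)-h_{\rho_{k+1}^2}(S_{k-1}+\sigma_kZ)\bigr\}.\tag{2.2}$$

Applying (2.1) conditionally gives Lindeberg's inequality

$$\zeta_p(\mathcal L(S_n)-\gamma)\le2L_p.\tag{2.3}$$

We also use Theorem 3.1 of Rio (2009): if $T$ is nondecreasing and $T(Z)\sim\mu\in\mathcal P_p$, then

$$E|T(Z)-Z|^p\le C\zeta_p(\mu-\gamma).\tag{2.4}$$

Here and below, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $p$.

**Theorem 2.1.** *For $2<p\le3$ there is a constant $C_p$ with the following property. For every $\mu\in\mathcal P_p$ and every $n\ge1$ there is a martingale with $S_n\sim\mu$, with $\sigma_k^2=1/n$ almost surely for all $k$, and with*

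$$L_p\le C_p\bigl(\zeta_p(\mu-\gamma)+n^{1-p/2}\bigr).$$

*Every martingale with this terminal law and these conditional variances has $L_p\ge\frac13\bigl(\zeta_p(\mu-\gamma)+n^{1-p/2}\bigr)$.*

The proof rests on the following construction, whose second case is needed for Theorem 2.4. Let $Y_0,\dots,Y_N$ be a simple random walk with $Y_0=0$ and steps $\pm N^{-1/2}$, and let $s_k=1-k/N$.

**Proposition 2.2.** *Let either $q=p$, or $p=3$ and $q=1$. For $\mu\in\mathcal P_p$ put $\zeta=\zeta_p(\mu-\gamma)$ and*

$$\Delta=\zeta\quad\text{if }q=p,\qquad \Delta=(d_W(\mu,\gamma)+\zeta)\log(1/\zeta)\quad\text{if }q=1 .$$

*There is $\zeta_0>0$, depending only on $p$, such that the following holds if $0<\zeta\le\zeta_0$ and $N\ge N_0(\mu)$. There are a filtration $(\mathcal G_k)$ of finite $\sigma$-fields in which $Y$ is a simple random walk, a stopping time $\tau<N$, and a $\mathcal G_\tau$-measurable random probability measure $\nu^*$ with mean $Y_\tau$ and variance $s_\tau$, such that*

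$$E\nu^*=\mu,\qquad E\Bigl\{s_\tau^{(q-p)/2}\int|w-Y_\tau|^p\,\nu^*(dw)\Bigr\}\le C\Delta .\tag{2.5}$$

*Proof of Theorem 2.1.* The lower bound follows from (2.3) and Jensen's inequality. If $\zeta=0$, take independent normal steps. Otherwise let $N$ be a large multiple of $n$ and apply Proposition 2.2 with $q=p$. If $\zeta>\zeta_0$, take $\tau=0$ and $\nu^*=\mu$ instead. Then (2.5) still holds, because $|w|^p/(p(p-1))\in\mathcal H_p$.

We spread the final jump over the remaining $j=N-\tau$ steps, using the idea of stochastic localisation (Eldan, 2013). Given $\mathcal G_\tau$, let $W\sim\nu^*$ and observe $O_t=tW+\beta_t$, where $\beta$ is an independent Brownian motion. The law of $O$ is equivalent to Wiener measure on bounded time intervals, so martingales in its filtration $(\mathcal O_t)$ are continuous. Hence $\operatorname{Var}(W\mid\mathcal O_t)$ moves continuously from $j/N$ to its limit $0$.

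For $0\le i<j$ let $t_i$ be the first time this variance equals $(j-i)/N$, and let $t_j=\infty$. The martingale $E(W\mid\mathcal O_{t_i})$, $0\le i\le j$, leads from $Y_\tau$ to $W$ with conditional variances $1/N$. By Burkholder's inequality, the $p$th absolute moments of its increments sum to at most $C\int|w-Y_\tau|^p\,d\nu^*$.

Appending it to the stopped walk gives an $N$-step martingale with terminal law $\mu$, conditional variances $1/N$ and Lyapunov ratio at most $N^{1-p/2}+C\zeta$. Group its increments into $n$ equal blocks. By (2.3), rescaled and applied to $|w|^p$, the $p$th absolute moment of a block is at most $Cn^{-p/2}$ plus $C$ times the sum of those of its increments. Summing over the blocks finishes the proof. ∎

*Proof of Proposition 2.2.* We first choose $\varepsilon>0$ small in terms of $p$, then $\zeta_0$ small in terms of $\varepsilon$, and finally $N$ large in terms of $\mu$. Constants $C_\varepsilon$ may depend on $\varepsilon$, but $c$ and $C$ may not.

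**Step 1. Scales.** Define $R$ and $\ell=1/R$ by

$$\ell^{p+1}\varphi(R)=\varepsilon^{-p-1}\zeta .$$

Then $R$ is large, $R^2\le2\log(1/\zeta)$, $\zeta\le\ell/2$ and $P(Z>R)\asymp\ell\varphi(R)$. Put

$$\Omega_0=[-R-5\ell,R+5\ell],\qquad\Omega=[-R-8\ell,R+8\ell].$$

We use throughout that, on and near $\Omega$, $\varphi$ changes by a bounded factor over distances $C\ell$.

Let $D(z)=T(z)-z$, with $T$ as in (2.4), so that $E|D(Z)|=d_W(\mu,\gamma)$. Since $T$ is monotone, $|D(z)|\ge x$ implies that some interval $I$ of length $x$ with endpoint $z$ satisfies

$$\int_I|D|^t\ge x^{t+1}/4\qquad(1\le t\le3).\tag{2.6}$$

With $t=p$ and $x=|D(z)|\wedge\ell$, this and (2.4) give

$$|D|\le C\varepsilon\ell\quad\text{on }\Omega.\tag{2.7}$$

Hence $\mu(I)\le C\gamma(I)$ for intervals $I\subset\Omega_0$ of length $\ell$. Moreover,

$$\int(w-y)_+^2\,\mu(dw)\le C\ell^3\varphi(y)\qquad(y\in\Omega_0,\ y\ge R/2),\tag{2.8}$$

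and symmetrically on the left. Indeed, $T(Z)>y$ forces $Z>y-\ell$, and $D^2\le\ell^2+\ell^{2-p}|D|^p$.

We need two tools.

*(a) Matching moments.* Let $J\subset\Omega$ be an interval with $|J|\le2\ell$ and $\int_J|D|\le\varepsilon^{1/4}|J|^2$. Let $\phi$ be the tent function of height $1$ on $J$. For a quadratic $Q$, the function $\phi Q^2$ is Lipschitz with constant $C\max_JQ^2/|J|$. Therefore

$$\int_JQ^2\,d\mu\ge\int_J(\phi Q^2)\circ T\,d\gamma\ge(c-C\varepsilon^{1/4})\,\gamma(J)\max_JQ^2 .$$

In particular, $\mu(J)\ge c\gamma(J)$. Also, a linear functional on quadratics that is bounded by $x\max_J|Q|$ is integration against a unique measure $Q_0\,\mu|_J$ with $Q_0$ quadratic, and $|Q_0|\le Cx/\gamma(J)$ on $J$.

*(b) Envelopes.* Let $1\le t\le3$. Let $g\ge0$ vanish outside $\Omega$ and satisfy $\int_Ig\le\ell^{t+1}$ whenever $|I|=\ell$. Call an interval *heavy* if $\int_Ig\ge|I|^{t+1}>0$, and put

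$$r_g(y)=\sup_{I\text{ heavy}}\bigl(|I|-\tfrac12\operatorname{dist}(y,I)\bigr)_+ ,$$

with $\sup\emptyset=0$. Heavy intervals are shorter than $2\ell$, so $r_g\le2\ell$, and $r_g$ is $\frac12$-Lipschitz. By Vitali's lemma there are disjoint heavy intervals $I_j$ such that every heavy $I$ meets some $I_j$ with $|I|\le2|I_j|$. Then $r_g(y)^t\le\sum_j(2|I_j|)^t\,\mathbf 1\{\operatorname{dist}(y,I_j)\le6|I_j|\}$, whence

$$Er_g(Z)^t\le CEg(Z).\tag{2.9}$$

Let $d$ be the least $\frac12$-Lipschitz majorant of $|D|\mathbf 1_{[-R,R]}$. Then $d\le C\varepsilon\ell$, and (2.6) shows that $d\le r_g$ for $g=4|D|^t\mathbf 1_\Omega$. The function

$$b(y)=\max\bigl\{d(y),\ \tfrac12(|y|-R+\ell)_+,\ \zeta\bigr\}$$

is $\frac12$-Lipschitz. By (2.4), (2.9) and the choice of $R$,

$$Eb(Z)^p\le C_\varepsilon\zeta,\qquad Eb(Z)^q\le C_\varepsilon\Delta .\tag{2.10}$$

**Step 2. An approximate solution.** Let $(\mathcal Y_k)$ be the filtration of the walk. Construct $Z$ so that $Y_N$ is a nondecreasing function of $Z$, and $Z$ depends on the walk only through $Y_N$. Let $Z_\pm$ be independent of these and distributed as $Z$ given $\pm Z>R$. Put $W=T(Z)$ if $|Z|\le R$, and $W=T(Z_\pm)$ if $\pm Z>R$. Then $W\sim\mu$. Write $\nu_k=\mathcal L(W\mid\mathcal Y_k)$.

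For large $N$ we have $|Y_N-Z|\le\zeta$ on $\{|Z|\le R+1\}$. By (2.4), $E|T(Z_\pm)\mp R|^p\le C\ell^p$. Treating $|Z|\le R$ and $|Z|>R$ separately, we get

$$E(|W-Y_N|^p\mid\mathcal Y_N)\le Cb(Y_N)^p.\tag{2.11}$$

Define

$$\bar b_k=E(b(Y_N)\mid\mathcal Y_k),\qquad\tau_1=\min\{k:\bar b_k\ge\varepsilon^6\sqrt{s_k}\}.$$

By (2.10), $\tau_1\ge1$. Since $\zeta\le\bar b_k\le2\bar b_{k-1}$, for large $N$ we have $s_k\ge\zeta^2$ and $\bar b_k\le3\varepsilon^6\sqrt{s_k}$ whenever $k\le\tau_1$. Jensen's inequality, (2.10) and the convergence of $Eb(Y_N)^t$ to $Eb(Z)^t$ give

$$Es_{\tau_1}^{p/2}\le C_\varepsilon\zeta,\qquad Es_{\tau_1}^{q/2}\le C_\varepsilon\Delta.\tag{2.12}$$

Let $k\le\tau_1$ and condition on $\mathcal Y_k$. As $b$ is Lipschitz, $\|b(Y_N)\|_5\le C\sqrt{s_k}$. The interpolation inequality $\|\cdot\|_3\le\|\cdot\|_1^{1/6}\|\cdot\|_5^{5/6}$ and (2.11) then give $\|W-Y_N\|_p\le C\varepsilon\sqrt{s_k}$. In particular,

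$$\int|w-Y_k|^p\,\nu_k(dw)\le Cs_k^{p/2}\qquad(k\le\tau_1).\tag{2.13}$$

At $k=\tau_1$, at least $N\zeta^2$ steps remain. So the conditional law of $\tilde W=(W-Y_k)/\sqrt{s_k}$ is within $C\varepsilon$ of $\gamma$, both in $d_W$ and in its first two moments. The conditional moment matrix with entries $E(1-|\tilde W|)_+\tilde W^{i+j}$, $0\le i,j\le2$, therefore has a bounded inverse. Reweighting by $1+(1-|\tilde W|)_+Q(\tilde W)$, for a suitable quadratic $Q$ with coefficients $O(\varepsilon)$, gives a probability measure $\nu'$ with mean $Y_{\tau_1}$, variance $s_{\tau_1}$ and

$$|\nu'-\nu_{\tau_1}|\le C\varepsilon\,\nu_{\tau_1}.\tag{2.14}$$

Following $Y$ until $\tau_1$ and then jumping according to $\nu'$ gives a martingale that satisfies (1.1) and has terminal law $\mu'=E\nu'$. By (2.3) and (2.12)–(2.14), the error $\lambda=\mu-\mu'$ is balanced and

$$|\lambda|\le C\varepsilon\mu,\qquad\zeta_p(\lambda)\le C_\varepsilon\zeta.\tag{2.15}$$

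In Steps 3–5 we write $\lambda$ as a sum of balanced measures $\lambda_\alpha$, called *atoms*, whose number is bounded independently of $N$. Each atom comes with an interval $I_\alpha\subset\Omega$, a set $K_\alpha$ and numbers $a_\alpha,e_\alpha\ge0$, such that the following hold.

- **(A1)** $\zeta\le|I_\alpha|\le C\ell$, and $b\le C|I_\alpha|$ on $I_\alpha$. The set $K_\alpha$ is $I_\alpha$, possibly together with $[R,\infty)$ if $R\in I_\alpha$, or with $(-\infty,-R]$ if $-R\in I_\alpha$.
- **(A2)** $\lambda_\alpha\ge-a_\alpha\mu|_{K_\alpha}$, and $\int|w-y|^p\,d\lambda_\alpha\le Ca_\alpha\int_{K_\alpha}|w-y|^p\,d\mu+e_\alpha$ for all $y$.
- **(A3)** $\sum_\alpha a_\alpha\mathbf 1_{K_\alpha}\le C\varepsilon$ and $\sum_\alpha\bigl(a_\alpha\gamma(I_\alpha)|I_\alpha|^q+e_\alpha\bigr)\le C_\varepsilon\Delta$. If $p=3$, all $e_\alpha$ vanish.

If $|\lambda_\alpha|\le a_\alpha\mu|_{K_\alpha}$, then (A2) holds with $e_\alpha=0$.

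**Step 3. Long jumps.** For balanced $\eta$, put

$$G_\eta(y)=\tfrac12\int(w-y)_+^2\,\eta(dw)=-\tfrac12\int(y-w)_+^2\,\eta(dw).$$

Then $G_\eta'''=-\eta$, and $\int h\,d\eta=\int h'''G_\eta$ if $h'''$ is bounded with compact support. We split $\lambda=\lambda^0+\lambda^1$, where $\lambda^1$ is a sum of atoms satisfying (A1)–(A3), and where $\lambda^0$ and $G=G_{\lambda^0}$ satisfy

$$|\lambda^0|\le C\varepsilon\mu,\qquad\zeta_p(\lambda^0)\le C_\varepsilon\zeta,\qquad\int_{\Omega_0}|G|\le C_\varepsilon\ell^{3-p}\zeta.\tag{2.16}$$

If $p=3$, take $\lambda^1=0$, since $\int|G_\lambda|\le\zeta_3(\lambda)$.

Let $p<3$. The functional $H\mapsto\int_{\Omega_0}H'G_\lambda$ is integration against a finite signed measure of mass zero on $\Omega_0$. If $H$ is smooth and $1$-Lipschitz for the metric $|x-y|^{p-2}$, its value is at most $\zeta_p(\lambda)$; to see this, extend $H$ by constants and take $h''=H$. The Kantorovich–Rubinstein theorem thus gives a measure $\pi\ge0$ on $\Omega_0^2$ with

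$$G_\lambda=\int\mathbf 1_{x,y}\,d\pi\quad\text{a.e. on }\Omega_0,\qquad\int|y-x|^{p-2}\,d\pi\le\zeta_p(\lambda).$$

Here $\mathbf 1_{x,y}$ is $\operatorname{sign}(y-x)$ times the indicator of the interval between $x$ and $y$. With $P_{x,y}(w)=\frac12(y-w)^2\mathbf 1_{x,y}(w)$, direct integration shows that

$$\mathbf 1_{x,y}=2|y-x|^{-2}P_{x,y}+4\int_{x\wedge y}^{x\vee y}|y-t|^{-3}P_{t,y}\,dt .$$

Hence $G_\lambda=\int P_{x,y}\,d\Pi$ a.e. on $\Omega_0$, for a measure $\Pi\ge0$ on $\Omega_0^2$ with $\int v^p\,d\Pi\le C_\varepsilon\zeta$, where $v=|y-x|$. Choose $A\ge2$, depending only on $\varepsilon$ and $p$, so large that

$$\int_{v>A\ell}v^2\,d\Pi\le(A\ell)^{2-p}C_\varepsilon\zeta\le\varepsilon\ell^3\varphi(R).\tag{2.17}$$

Let $\bar\mu_y$ be $\mu$ conditioned on $[y-\ell,y+\ell]$. For $v>A\ell$, tool (a) gives a quadratic $Q$ such that $\lambda_{x,y}=\bar\mu_y-Q\bar\mu_x$ is balanced, with $|Q|\le Cv^2/\ell^2$ on $[x-\ell,x+\ell]$. By (2.1), $\zeta_p(\lambda_{x,y})\le Cv^p$.

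The difference $G_{\lambda_{x,y}}-P_{x,y}$ is $O(v^2)$ on the two intervals around $x$ and $y$, is $O(\ell v)$ between them, and vanishes elsewhere. So its $L^1$ norm is at most $C\ell v^2$. Put $\lambda^1=\int_{v>A\ell}\lambda_{x,y}\,d\Pi$. Then $|\lambda^1|\le C\varepsilon\mu$ by (2.17), $\zeta_p(\lambda^1)\le C_\varepsilon\zeta$, and

$$\int_{\Omega_0}|G|\le\int_{v\le A\ell}v^3\,d\Pi+C\int_{v>A\ell}\ell v^2\,d\Pi\le C_\varepsilon\ell^{3-p}\zeta .$$

This proves (2.16).

To split $\lambda^1$ into atoms, partition $\Omega_0$ into intervals of length between $\ell/2$ and $\ell$. For each piece, let $\lambda_\alpha$ be the part of the integral with $x$ in that piece, and let $K_\alpha=I_\alpha$ be the $\ell$-neighbourhood of the piece. Integrating over the same set of pairs, put

$$a_\alpha=\frac{C}{\ell^2\gamma(I_\alpha)}\int v^2\,d\Pi,\qquad e_\alpha=C\int v^p\,d\Pi .$$

Then (A1) is clear and (A3) follows from (2.17). For (A2), use $\int|w-z|^p\,d\bar\mu_y\le Cv^p+C\int|w-z|^p\,d\bar\mu_x$.

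**Step 4. The local size of $\lambda^0$.** For intervals $I\subset\Omega_0$ of length $\ell$,

$$\int_I|G|\le C\varepsilon\ell^3\gamma(I).\tag{2.18}$$

If $I$ misses $[-R/2,R/2]$, this follows from (2.8) and $|\lambda^0|\le C\varepsilon\mu$. Otherwise it follows from $\int_{\Omega_0}|G|\le C_\varepsilon\ell^4\varphi(R)$, because $R$ is large.

We now define $f\ge0$, vanishing outside $\Omega_0$, with

$$\int_If\le C\varepsilon\ell^{q+1}\quad\text{whenever }|I|=\ell,\qquad Ef(Z)\le C_\varepsilon\Delta.\tag{2.19}$$

If $q=3$, take $f=|G|\mathbf 1_{\Omega_0}/\varphi$.

Let $q<3$. Fix a smooth function $\kappa$ supported in $[-\frac12,\frac12]$, with integral $1$ and vanishing first and second moments. Write $\kappa_u=u^{-1}\kappa(\cdot/u)$, and likewise for $\psi$ below. Then $\kappa_{1/2}-\kappa=\psi'''$ for a smooth $\psi$ supported in $[-\frac12,\frac12]$. With $u$ running through $\ell,\ell/2,\ell/4,\dots$,

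$$G=G*\kappa_\ell-\sum_uu^3\,\lambda^0*\psi_u .$$

Multiply each term by a smooth partition of unity at its own scale $u$ (scale $\ell$ for the first term), with supports of length $2u$. Keep the pieces whose supporting intervals meet $[-R,R+2\ell]$. On that interval we obtain $G=\sum_jH_j$, with $H_j$ smooth and supported in an interval $U_j$. Put

$$m_j=|U_j|\sup|H_j'''|,\qquad f=\varphi^{-1}\sum_jm_j|U_j|^{q-1}\mathbf 1_{U_j}.$$

Let $U_j^*\subset\Omega_0$ be the $u/2$-neighbourhood of $U_j$. Pieces of the first term have $m_j\le C\ell^{-3}\int_{U_j^*}|G|$, and the others have $m_j\le C|\lambda^0|(U_j^*)$. With (2.16) and (2.18), summation over $u$ gives the first part of (2.19).

For the second part, define

$$[\eta]_u=\sup\Bigl\{\int h\,d\eta:\ |h^{(i)}|\le u^{-i}\text{ for }0\le i\le3\Bigr\}.$$

The $m_j$ belonging to $u^3\lambda^0*\psi_u$ sum to at most $C\sum_{i=0}^4u^i\|\lambda^0*\psi_u^{(i)}\|_{L^1}\le C[\lambda^0]_u$. Hence

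$$Ef(Z)=\sum_jm_j|U_j|^q\le C_\varepsilon\ell^{q-p}\zeta+C\sum_uu^q[\lambda^0]_u .$$

The first term is at most $C_\varepsilon\Delta$. It remains to bound the sum.

Suppose $q=p<3$, and let $h^u$ be admissible for $[\,\cdot\,]_u$. The second derivative of $\sum_uu^ph^u$ has increments over distance $x$ of at most $\sum_uu^p\min(2u^{-2},xu^{-3})\le Cx^{p-2}$. So the sum is at most $C\zeta_p(\lambda^0)\le C_\varepsilon\zeta$.

Suppose $q=1$, so that $\lambda^0=\mu-\mu'$. First,

$$\sum_uu[\mu-\gamma]_u\le\sum_u\min\{2u,d_W(\mu,\gamma)\}\le C\Delta .$$

Next, a balanced difference $\eta$ of two probability measures satisfies

$$\sum_uu[\eta]_u\le\sum_u\min\{2u,\zeta_3(\eta)u^{-2}\}\le C\zeta_3(\eta)^{1/3}.$$

Let $\gamma'=\mathrm N(Y_{\tau_1},s_{\tau_1})$. We have $\zeta_3(\nu'-\gamma')\le Cs_{\tau_1}^{3/2}$. Also $\zeta_3(E\gamma'-\gamma)\le2N^{-1/2}$, since a normal last step contributes nothing to (2.2). By (2.12),

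$$\sum_uu[\mu'-\gamma]_u\le CE\sqrt{s_{\tau_1}}+CN^{-1/6}\le C_\varepsilon\Delta .$$

This completes the proof of (2.19).

**Step 5. Cutting $\lambda^0$ into atoms.** By (2.7) and (2.19), tool (b) applies with $t=q$ to $g=(|D|^q\mathbf 1_\Omega+f)/(C\varepsilon)$, for a suitable $C$. Put $r=\max(b,r_g)$. Let $y_0=-R$ and $y_i=y_{i-1}+r(y_{i-1})$, stopping at the first $y_M\ge R$.

The *cells* $J_i=[y_{i-1},y_i]$ have lengths $r_i\in[\zeta,2\ell]$. Since $r$ is $\frac12$-Lipschitz, $r\asymp r_i$ on $J_i$ and $r_{i+1}/r_i\in[\frac12,\frac32]$. Also $r_1\asymp r_M\asymp\ell$. Any union of consecutive cells of total length at most $C\ell$ satisfies (A1). By (2.9) and (2.10),

$$\sum_i\gamma(J_i)r_i^q\le CEr(Z)^q\le C_\varepsilon\Delta.\tag{2.20}$$

The $3r_i$-neighbourhood $J_i^*$ of $J_i$ is longer than $r_g(y_{i-1})$, so it is not heavy. Thus

$$\int_{J_i^*}\bigl(|D|^q\mathbf 1_\Omega+f\bigr)\le C\varepsilon r_i^{q+1}.\tag{2.21}$$

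By Hölder's inequality, tool (a) applies to every cell.

For $2\le i\le M$ let $\theta_i$ rise smoothly from $0$ to $1$ within $J_i$, with $|\theta_i^{(k)}|\le Cr_i^{-k}$ for $k\le3$. Put $\theta_1=1$, $\theta_{M+1}=0$ and $\chi_i=\theta_i-\theta_{i+1}$, so that $\sum_i\chi_i=1$ on $\mathbb R$. Let $J_i^+=J_i\cup J_{i+1}$, with $J_{M+1}=\emptyset$.

For a quadratic $Q$, the function $(\chi_iQ)'''$ is supported in $J_i^+$ and bounded by $Cr_i^{-3}\max_{J_i}|Q|$. For locally integrable $H$, let $\Lambda_i(H)$ be the measure on $J_i$ that tool (a) associates with the functional $Q\mapsto\int(\chi_iQ)'''H$. Then

$$|\Lambda_i(H)|\le\frac{C}{r_i^3\gamma(J_i)}\Bigl(\int_{J_i^+}|H|\Bigr)\,\mu|_{J_i}.\tag{2.22}$$

The measure $\Lambda(H)=\sum_i\Lambda_i(H)$ is balanced for every $H$, because $Q'''=0$. Each $\chi_i\lambda^0-\Lambda_i(G)$ is balanced too, and

$$\lambda^0=\Lambda(G)+\sum_i\bigl(\chi_i\lambda^0-\Lambda_i(G)\bigr).\tag{2.23}$$

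If $q=3$, split $\Lambda(G)$ into the atoms $\Lambda(G\mathbf 1_{J_i})$. By (2.21) and (2.22), the $i$th is bounded in absolute value by $C\varepsilon\mu$ and supported on $J_{i-1}\cup J_i$ (with $J_0=\emptyset$). So (A3) follows from (2.20).

If $q<3$, split $\Lambda(G)$ into the atoms $\Lambda(H_j)$, ignoring those with $U_j\cap[y_0,y_M]=\emptyset$, which vanish. Let $K_j=I_j$ be the union of the cells $J_i$ for which $J_i^+$ meets $U_j$. For each such $i$ we have $|I_j|\asymp\max(r_i,|U_j|)$, since $r$ is Lipschitz and $r_1\asymp r_M\asymp\ell$.

When $|U_j|\le r_i$, use (2.22) and $\int|H_j|\le m_j|U_j|^3$. When $|U_j|>r_i$, integrate by parts to get

$$\Bigl|\int(\chi_iQ)'''H_j\Bigr|=\Bigl|\int\chi_iQH_j'''\Bigr|\le C\,\frac{r_im_j}{|U_j|}\max_{J_i}|Q| .$$

The inequality holds for $i=1$ and $i=M$ as well, since these cells have length of order $\ell$. Together, the two estimates show that

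$$|\Lambda(H_j)|\le a_j\,\mu|_{I_j},\qquad a_j=\frac{Cm_j}{\gamma(U_j)}\Bigl(\frac{|U_j|}{|I_j|}\Bigr)^4 .$$

Hence $\sum_ja_j\gamma(I_j)|I_j|^q\le C\sum_jm_j|U_j|^q\le C_\varepsilon\Delta$. For each cell $J_i$, (2.21) gives

$$\sum_{j:\,J_i\subset I_j}a_j\le\frac{C}{r_i^{q+1}}\sum_{j:\,J_i\subset I_j}\frac{m_j|U_j|^{q-1}\min(|U_j|,r_i)}{\varphi(y_i)}\le\frac{C}{r_i^{q+1}}\int_{J_i^*}f\le C\varepsilon .$$

So (A3) holds. Merging atoms with the same interval leaves at most $M^2$ of them, and $M\le2R/\zeta+1$.

In both cases these estimates also give $|\Lambda_i(G)|\le C\varepsilon\mu|_{J_i}$. Therefore $\chi_i\lambda^0-\Lambda_i(G)$ is an atom with $a_\alpha=C\varepsilon$ and $I_\alpha=J_i^+$, where $K_\alpha$ includes the adjacent half-line for $i=1$ and $i=M$. These atoms satisfy (A3) by (2.20). In view of (2.23), the decomposition of $\lambda$ is complete.

**Step 6. Adding the atoms to the jump.** Discard atoms with $a_\alpha=0$, which vanish. For large $N$ we can choose *distinct* times $k_\alpha$ with $|I_\alpha|^2\le s_{k_\alpha}\le2|I_\alpha|^2$. Let $A_\alpha=\{Y_{k_\alpha}\in I_\alpha\}$. We claim that

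$$P(A_\alpha)\asymp\gamma(I_\alpha),\qquad\nu_{k_\alpha}\ge\frac{c}{P(A_\alpha)}\,\mu|_{K_\alpha}\quad\text{on }A_\alpha.\tag{2.24}$$

Drop the index $\alpha$. The local de Moivre–Laplace theorem applies uniformly as $N\to\infty$, since $I\subset\Omega$ and $|I|\ge\zeta$. As $R^2s_k\le C$, it gives the first claim. It also shows that, on $A$, the conditional density of $Z$ given $\mathcal Y_k$ is at least $c/|I|\ge c\varphi/\gamma(I)$ within distance $C|I|$ of $I$.

If $|Z|\le R$, then $|W-Z|\le d(Z)\le d(W)+\frac12|W-Z|$, so $|W-Z|\le2d(W)$. By (A1), $W\in K$ then forces $\operatorname{dist}(Z,I)\le C|I|$. This gives the second claim for the part of $\mu$ that comes from $\{|Z|\le R\}$.

The event $\{Z>R\}$ contributes to $\mu|_K$ only if $I$ meets $[R-\ell/2,\infty)$. In that case $|I|\asymp\ell$ by (A1), and so $P(Z>R\mid\mathcal Y_k)\ge c\ge cP(Z>R)/\gamma(I)$ on $A$. Given $Z>R$, the variable $W$ is independent of the walk, so the claim holds for this part too. The event $\{Z<-R\}$ is symmetric, and (2.24) follows.

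Let $\xi_\alpha$ be independent Bernoulli variables with means $a_\alpha/\sqrt\varepsilon\le1$, independent of everything else. Let $\mathcal G_k$ be generated by $\mathcal Y_k$ and the $\xi_\alpha$ with $k_\alpha\le k$. Define

$$E_\alpha=A_\alpha\cap\{\xi_\alpha=1\},\qquad\tau=\tau_1\wedge\min\{k_\alpha:E_\alpha\text{ occurs}\},\qquad\omega_\alpha=\frac{P(E_\alpha\mid\mathcal G_\tau)}{P(E_\alpha)},$$

$$\nu^*=E(\nu'\mid\mathcal G_\tau)+\sum_\alpha\omega_\alpha\lambda_\alpha .$$

Since $E\omega_\alpha=1$, we have $E\nu^*=\mu'+\lambda=\mu$. The atoms are balanced, and $Y_k$ and $Y_k^2+s_k$ are martingales. So $\nu^*$ has mass $1$, mean $Y_\tau$ and variance $s_\tau$.

To see that $\nu^*\ge0$, consider three cases for each $\alpha$.

- If $\tau>k_\alpha$, then $\omega_\alpha=0$.
- If $\tau<k_\alpha$, then $\omega_\alpha=P(A_\alpha\mid\mathcal G_\tau)/P(A_\alpha)$. By (2.24), $\nu_\tau=E(\nu_{k_\alpha}\mid\mathcal G_\tau)\ge c\,\omega_\alpha\mu|_{K_\alpha}$.
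- If $\tau=k_\alpha$, which happens for at most one $\alpha$, then $\omega_\alpha a_\alpha\le\sqrt\varepsilon\,\mathbf 1_{A_\alpha}/P(A_\alpha)$. By (2.24), $\omega_\alpha a_\alpha\mu|_{K_\alpha}\le C\sqrt\varepsilon\,\nu_\tau$.

With (A3), it follows that

$$\sum_\alpha\omega_\alpha a_\alpha\,\mu|_{K_\alpha}\le C\sqrt\varepsilon\,\nu_\tau .$$

By (2.14) and (A2), $\nu^*\ge(1-C\sqrt\varepsilon)\nu_\tau\ge0$. The same inequalities and (2.13) give

$$\int|w-Y_\tau|^p\,d\nu^*\le Cs_\tau^{p/2}+\sum_\alpha\omega_\alpha e_\alpha .$$

Finally, by (2.12), (2.24) and (A3),

$$Es_\tau^{q/2}\le Es_{\tau_1}^{q/2}+C\sum_\alpha P(E_\alpha)|I_\alpha|^q\le C_\varepsilon\Delta .$$

Since $\sum_\alpha e_\alpha\le C_\varepsilon\Delta$, and all $e_\alpha$ vanish when $q\ne p$, we obtain (2.5). ∎

For $p=3$, Theorem 2.1 classifies the laws that converge at the classical rate. A sequence $\mu_n\in\mathcal P_3$ has $\zeta_3(\mu_n-\gamma)=O(n^{-1/2})$ if and only if $\mu_n$ is the law of $n^{-1/2}$ times a sum of $n$ martingale differences with unit conditional variances and average third absolute moment $O(1)$.

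The theorem also reduces worst-case questions at a given Lyapunov ratio to questions that involve no martingales.

**Corollary 2.3.** *Let $2<p\le3$, let $F$ be any real function on $\mathcal P_p$, and put $\Psi(L)=\sup\{F(\mu):\zeta_p(\mu-\gamma)\le L\}$. If $L\ge2C_pn^{1-p/2}$, then*

$$\Psi\bigl(L/(2C_p)\bigr)\le\sup F(\mathcal L(S_n))\le\Psi(2L).$$

*The supremum is over martingales of length $n$ with $L_p\le L$, subject either to (1.1) or to $\sigma_k^2=1/n$ for all $k$. If also $L\le1$, the largest Wasserstein and Kolmogorov distances to $\gamma$ in either class have exact order $L^{1/p}$ and $L^{1/(p+1)}$, respectively.*

*Proof.* The display follows from Theorem 2.1 and (2.3). The upper bounds for the two distances follow from (2.4) and from smoothing indicators of half-lines.

For the lower bounds, let $0<x\le1$. Replace the restriction of $\gamma$ to $[0,x]$ by a two-point measure on $[0,x]$ with the same moments of orders $0,1,2$. The new law has $\zeta_p$-distance at most $Cx^{p+1}$ from $\gamma$ by (2.1), and Kolmogorov distance at least $cx$. Doing the same on $\lfloor1/x\rfloor$ consecutive intervals gives $\zeta_p$-distance at most $Cx^p$. The Wasserstein distance is then at least $cx$, as one sees by testing with the distance to the support. ∎

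The two exponents were shown to be sharp by Haeusler (1988) and Guo (2024). The corollary gives them on the whole stated range of $n$ and $L$, and with constant conditional variances.

We turn to (1.2). Let $B(\mu)$ be the infimum of its right-hand side over all $a\ge0$ and all martingales, of any length, that satisfy (1.1) and have terminal law $\mu$.

**Theorem 2.4.** *There is an absolute constant $C$ such that, for all $\mu\in\mathcal P_3$ with $0<\delta:=d_W(\mu,\gamma)+\zeta_3(\mu-\gamma)\le1$,*

$$\delta/3\le B(\mu)\le C\delta\log(e/\delta).$$

*There is a sequence of laws with $\delta\to0$ and $B(\mu)\ge c\,\delta\log(e/\delta)$.*

*Proof.* Write $\zeta=\zeta_3(\mu-\gamma)$. By (1.2), $B(\mu)\ge d_W(\mu,\gamma)$. The right-hand side of (1.2) is at least $\frac32L_3\ge\frac34\zeta$ if $a\le1$, and at least $2$ otherwise. This gives the lower bound.

For the upper bound take $a=0$. If $\zeta>\zeta_0$, a one-step martingale suffices. Otherwise apply Proposition 2.2 with $q=1$, follow $Y$ until $\tau$, wait until time $N$, and then jump according to $\nu^*$. This martingale satisfies (1.1), and

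$$\sum_kE\frac{|X_k|^3}{\rho_k^2}\le\sum_{k=1}^N\frac{N^{-3/2}}{s_{k-1}}+C\Delta\le\frac{1+\log N}{\sqrt N}+C\delta\log(1/\zeta).$$

Let $N\to\infty$, and note that $\delta\le C\zeta^{1/3}$ by (2.4).

For sharpness, let $h(w)=w\log|w|$. We first show that

$$\Bigl|\int h\,d(\mu-\gamma)\Bigr|\le CB(\mu).\tag{2.25}$$

For $t>0$, the function $g^t(w)=\frac12w\log(w^2+t^2)$ satisfies

$$|h-g^t|\le t,\qquad|(g^t)''|\le C/t,\qquad|(g^t)'''|\le C/t^2 .$$

Hence $|h_{a^2}-h|\le Ca$. Apply (2.2) to $h_{a^2}$, condition the $k$th term on $\mathcal F_{k-1}$, and take $t^2=\rho_k^2+a^2$. The term vanishes if $t=0$. Otherwise $g^t$ contributes at most $CE(|X_k|^3\mid\mathcal F_{k-1})/t^2$.

If $\sigma_k^2\le t^2/2$, then $h-g^t$ is smoothed with variance at least $t^2/2$. The result has third derivative at most $C/t^2$, so the same bound holds for it. If $\sigma_k^2>t^2/2$, then $h-g^t$ contributes at most $2t\le C\sigma_k^3/t^2$. This proves (2.25).

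Now let $\phi(w)=\operatorname{sign}(w)\mathbf 1\{|w|\le1\}$. For small $x>0$, let $\mu$ have density

$$\varphi(w)+\tfrac1{10}\bigl(\phi(w/x)-x^2\phi(w)\bigr).$$

Then $\mu\in\mathcal P_3$ and $\delta\le Cx^2$, while $\int h\,d(\mu-\gamma)=\frac1{10}x^2\log x$. The claim follows from (2.25). ∎

It remains to compare these results with Stein's method. Following Goldstein and Reinert (1997), $W^*$ has the zero-bias law of a standardised variable $W$ if $EWf(W)=Ef'(W^*)$ for all Lipschitz $f$.

**Corollary 2.5.** *Let $W\sim\mu\in\mathcal P_3$ be coupled with $W^*$ so that $0<\delta^*:=E|W-W^*|\le1/3$. Then $\mu$ is the terminal law of a martingale with $n=\lceil(\delta^*)^{-2}\rceil$ steps, $\sigma_k^2=1/n$ and $L_3\le C\delta^*$. Moreover, $B(\mu)\le C\delta^*\log(1/\delta^*)$.*

*Proof.* Stein's (1986) bound $\|f''\|_\infty\le2\|h'\|_\infty$ for the solution $f$ of his equation gives $d_W(\mu,\gamma)\le2\delta^*$. For $h\in\mathcal H_3$ and independent $Z$, the derivative of $Eh(\sqrt tW+\sqrt{1-t}Z)$ equals

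$$\tfrac12E\bigl\{h''(\sqrt tW^*+\sqrt{1-t}Z)-h''(\sqrt tW+\sqrt{1-t}Z)\bigr\}.$$

Integrating gives $\zeta_3(\mu-\gamma)\le\delta^*/3$, an inequality found in Tyurin (2009). Now apply Theorems 2.1 and 2.4. ∎

The reverse passage, from martingales to Stein's identity, fails at the level of (1.2).

**Proposition 2.6.** *There is a sequence of martingales satisfying (1.1) with $\beta:=\sum_kE(|X_k|^3/\rho_k^2)\to0$ and*

$$\max_{f\in\{\sin,\cos\}}\bigl|E\{f'(S_n)-S_nf(S_n)\}\bigr|\ge c\,\beta\sqrt{\log(1/\beta)} .$$

*Proof.* Let $x$ be large and $n=2j$. Take independent $\mathrm N(0,1/n)$ steps, with one exception. On $A=\{x\le S_j\le x+1/x\}$, let $X_{j+1}=\pm2^{-1/2}$ with equal probabilities, and let all later steps vanish. For $j$ large enough, $\beta\asymp P(A)\asymp e^{-x^2}/x$.

For $f(w)=e^{iw}$ we have $f'(w)-wf(w)=(i-w)e^{iw}$, which has mean zero under $\gamma$. Comparing with a normal continuation on $A$ gives

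$$E(i-S_n)e^{iS_n}=E\,\mathbf 1_A\bigl\{S_je^{iS_j}\bigl(e^{-1/4}-\cos2^{-1/2}\bigr)+O(1)\bigr\}.$$

Since $e^{-1/4}\ne\cos2^{-1/2}$, the modulus is at least $cxP(A)$. ∎

Thus no estimate of $E\{f'(S_n)-S_nf(S_n)\}$ that uses only supremum norms of $f$ and finitely many of its derivatives can give (1.2), even with a larger constant. This does not exclude a proof by Stein's method that exploits finer properties of the solution, such as the decay of $f'$.
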